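# Minimal time for the transport equation with a localized vector field that switches N times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a crowd carried by a given vector field in dimension $d\ge2$ and controlled by a Lipschitz vector field on a bounded connected open set $\omega$. We ask how often the control must be changed, if it is constant in time between changes.

For compactly supported densities satisfying the usual geometric condition, one switch gives approximate controllability, whatever the accuracy. With $N\ge1$ switches, any time larger than $(1+1/N)S$ is enough, where $S$ is the known threshold for unrestricted controls. This factor is optimal.

When $\omega$ is smooth (and simply connected if $d=2$), both crowds lie outside it, and outgoing trajectories do not return, we give a necessary and sufficient condition for every $N\ge0$. In this setting, a generic target requires a switch and has an explicit minimal time. For $\theta$-Hölder fluxes with a nondegenerate outflow, the time lost is $O(N^{-1-\theta})$, and this exponent is optimal.

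## I. INTRODUCTION

A crowd can seldom be steered everywhere. Signs and gates act in a limited area, and elsewhere people follow their own way. Duprez, Morancey and Rossi [1] modeled this situation by the equation
$$\partial_t\mu+\nabla\cdot\big((v+\mathbb 1_\omega u)\mu\big)=0,\qquad \mu(0)=\mu^0. \tag{1}$$
Here $v$ is a bounded Lipschitz vector field on $\mathbb R^d$, the control set $\omega$ is nonempty, bounded, open and connected, and $u$ is the control. We take $d\ge 2$, except at the end of Example 1. The initial state $\mu^0$ and the target $\mu^1$ are absolutely continuous probability measures with compact support.

Approximate controllability of (1) was proved in [1], [2], and the minimal time was studied in [1], [3]. The controls of these papers track a growing number of moving cells, so they keep changing in time. Signs, however, are set once and changed only a few times. This article asks: **how many changes are needed, and how much time is lost when only $N$ are allowed?**

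We know of no earlier study of this question. Transport by a single autonomous field is studied in [4]. Switches are counted in [5], [6], [7] for neural vector fields, with bounds that depend on the accuracy. In these works the control can act on the whole crowd from the start, and no minimal time arises.

A *static control* is a Lipschitz field $u:\mathbb R^d\to\mathbb R^d$ vanishing outside $\omega$. A *control with $N$ switches* is given by times
$$0=s_0\le s_1\le\dots\le s_{N+1}=T$$
and by one static control on each *window* $(s_i,s_{i+1})$. System (1) is *approximately controllable at time $T$ with $N$ switches* if such controls make the Wasserstein distance $W_1(\mu(T),\mu^1)$ arbitrarily small. We write $T_N\in[0,\infty]$ for the infimum of these times. In particular, $T_0$ refers to static controls.

Let $\Phi^w_t$ be the flow of a field $w$, and set
$$t^0(x):=\inf\{t\ge0:\Phi^v_t(x)\in\omega\},\qquad t^1(y):=\inf\{t\ge0:\Phi^v_{-t}(y)\in\omega\}.$$

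**Condition 1** (geometric condition of [1]). For $k=0,1$, the function $t^k$ is finite on $\operatorname{supp}\mu^k$.

Being upper semicontinuous, $t^k$ is then bounded on $\operatorname{supp}\mu^k$. For $m\in[0,1]$, define the quantiles $A^k(m):=\inf\{t\ge0:\mu^k\{t^k\le t\}\ge m\}$, and put
$$S:=\sup_{m\in[0,1]}\big[A^0(m)+A^1(1-m)\big].$$
Under mild regularity assumptions, [3, Theorem 1.4] shows that unrestricted controls give approximate controllability for $T>S$. It also shows that they fail for $T<S$, provided $T$ exceeds the suprema of $t^0,t^1$ on the supports. For $N\ge1$ we introduce
$$S_N:=\inf_{0=m_0\le m_1\le\dots\le m_N=1}\ \max_{1\le i\le N}\big[A^0(m_i)+A^1(1-m_{i-1})\big].$$

**Theorem 1.** *Assume Condition 1 and let $N\ge1$. For every $T>S_N$, System (1) is approximately controllable at time $T$ with $N$ switches, and the switching times can be chosen independently of the accuracy. Moreover,*
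$$T_N\le S_N\le\Big(1+\frac1N\Big)S.$$

The proof is in Section III. To describe exactly what $N$ switches can do, we need more geometry. We call $\omega$ *smooth* if it is a $\mathcal C^\infty$ domain. We then denote by $dp$ (or $dq$) the surface measure and by $n$ the outer normal. The sets $\Gamma^-,\Gamma^0,\Gamma^+$ are the parts of $\partial\omega$ where $v\cdot n$ is negative, zero and positive.

**Condition 2.**

1. The set $\omega$ is smooth, and simply connected if $d=2$.
2. The supports of $\mu^0$ and $\mu^1$ do not meet $\overline\omega$.
3. For $q\in\Gamma^+$ and $t>0$, one has $\Phi^v_t(q)\notin\overline\omega$.

The last item holds, for instance, when $v$ is constant and $\omega$ is convex.

For smooth $\omega$, the *entrance flux* $f(p,t)$ and the required *exit flux* $g_T(q,t)$ are the images of the parts of $\mu^0$ and $\mu^1$ outside $\overline\omega$ under the maps
$$x\mapsto\big(\Phi^v_{t^0(x)}(x),\,t^0(x)\big),\qquad e:y\mapsto\big(\Phi^v_{-t^1(y)}(y),\,T-t^1(y)\big).$$
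They are densities on $\partial\omega\times\mathbb R$ by Lemma 1 below. We identify densities with measures and write $|\nu|$ for the mass of $\nu$. We also set
$$F^0(t):=\mu^0\{t^0\le t\},\qquad F^1(t):=\mu^1\{T-t^1\le t\}.$$

**Definition 1.** A *routing* is a positive measure $\pi$ on $\partial\omega\times\partial\omega\times[0,T]$ whose first marginal is at most $dp$. Its variables $(p,q,\tau)$ are an entrance point, an exit point and a delay.

If $d=2$ and $\pi\neq0$, we also require $\omega$ to be simply connected and $\pi$ to be *non-crossing*. This means that its support contains no two triples $(p,q,\tau)$, $(p',q',\tau')$ such that $p,p',q,q'$ are distinct and occur in this order around $\partial\omega$, for either orientation.

The *output* of $\pi$ during $I=(a,b)$ is the measure $\nu(\pi,I)$ on $\partial\omega\times I$ given by
$$\int\varphi\,d\nu(\pi,I)=\iint \mathbb 1_I(t)\,\mathbb 1_I(t+\tau)\,\varphi(q,t+\tau)\,f(p,t)\,dt\,d\pi(p,q,\tau). \tag{2}$$
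The *throughput* of $I$ is
$$Q(a,b):=\sup\{|\nu(\pi,I)|:\ \pi\text{ is a routing},\ \nu(\pi,I)\le g_T\}.$$

**Theorem 2.** *Assume Conditions 1 and 2, and let $N\ge0$, $T>0$. System (1) is approximately controllable at time $T$ with $N$ switches if and only if there are times $0=s_0\le\dots\le s_{N+1}=T$ such that*
$$F^1(s_{i+1})\le F^0(s_i)+Q(s_i,s_{i+1}),\qquad i=0,\dots,N. \tag{3}$$
*In that case $T\ge S$.*

*Remark 1.* The mass that must have left by the end of a window either entered before the window began or crossed $\omega$ during it. Mass of the first kind can be released at will. Mass of the second kind can only be rerouted and delayed, in a way that does not depend on its arrival time. For $N=0$, (3) says that $g_T$ is the output of a routing. For $d\ge3$, computing $Q$ is a linear program.

Theorem 2 is proved in Section IV. It determines the price of switching rarely. Below, $\operatorname{osc}_J$ is the essential oscillation on $J$.

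**Theorem 3.** *Assume Conditions 1 and 2.*

*(a) Fix $\mu^0$ and a compact set $K$ of positive measure, disjoint from $\overline\omega$, on which $t^1$ is finite. For every target in a dense $G_\delta$ subset of the probability densities in $L^1(K)$,*
$$T_0=\infty\qquad\text{and}\qquad T_N=S_N\quad\text{for all }N\ge1.$$

*(b) Let $\theta\in(0,1]$. Suppose that the total exit flux $\bar g(t):=\int g_0(q,t)\,dq$ is bounded below by a positive constant on an interval and vanishes outside it. Suppose also that*
$$\int\operatorname{osc}_Jf(p,\cdot)\,dp+\int\operatorname{osc}_Jg_0(q,\cdot)\,dq\le C|J|^\theta \tag{4}$$
*for all open intervals $J$ avoiding a fixed finite set $Z$. Then $0\le T_N-S\le C'N^{-1-\theta}$ for some $C'$ and all $N\ge1$.*

*(c) For each $\theta\in(0,1]$, there are data as in (b) and $c>0$ such that $T_N-S\ge cN^{-1-\theta}$ for all $N\ge1$. For each $N\ge1$, the supremum of $T_N/S$ over all data equals $1+1/N$.*

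Storing mass in $\omega$ in order to release it later is the strategy of [1]. Describing a steady flow by its distribution of delays is classical in chemical engineering [8]. Autonomous fields built along disjoint arcs appear in [5, Proposition 6]. We combine these ideas with a conjugation of the field, which lets a single switch rearrange all the stored mass.

Section II collects properties of fluxes, routings and quantiles. Theorems 1, 2 and 3 are proved in Sections III, IV and V. Section VI treats two examples, including the one of [1].

## II. FLUXES, ROUTINGS AND QUANTILES

The solution of (1) is the image of $\mu^0$ under the flow of $v+u$, see [9, Theorem 5.34]. This flow is bi-Lipschitz, so $\mu(t)$ is absolutely continuous. For every control, the crowd stays within distance $T\|v\|_\infty$ of $\omega\cup\operatorname{supp}\mu^0$. Convergence in $W_1$ is therefore the same as weak convergence, which we denote by $\rightharpoonup$.

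**Lemma 1.** *Let $\omega$ be smooth.*

*(i) If $w$ is bounded, Lipschitz and equal to $v$ on $\partial\omega$, then the $w$-orbit of almost every point avoids $\Gamma^0$.*

*(ii) Suppose that $t^k$ is finite $\mu^k$-a.e. for $k=0,1$. Then $f$ and $g_T$ are absolutely continuous, and are carried by $\Gamma^-\times\mathbb R$ and $\Gamma^+\times\mathbb R$. For $\mu^1$-a.e. $y\notin\overline\omega$, the map $e$ is continuous at $y$, and $\Phi^v_{-s}(y)\notin\overline\omega$ for $0\le s<t^1(y)$.*

*Proof.* The map $\Theta(p,t):=\Phi^w_t(p)$ is locally Lipschitz from the $d$-dimensional manifold $\partial\omega\times\mathbb R$ to $\mathbb R^d$. For $p\in\Gamma^0$, take a curve $c$ in $\partial\omega$ with $c(0)=p$ and $c'(0)=w(p)$. Then $c(h)=\Phi^w_h(p)+o(h)$, so $\Theta(c(h),t-h)=\Theta(p,t)+o(h)$. Hence $D\Theta$ is singular at each point of $\Gamma^0\times\mathbb R$ where it exists. By the area formula, $\Theta(\Gamma^0\times\mathbb R)$ is null, which is (i).

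Now take $w=v$. Since $\Theta$ maps null sets to null sets, $f$ and $g_T$ are absolutely continuous. By (i), almost every orbit crosses $\partial\omega$ transversally whenever it meets it. This gives the other claims. ∎

**Lemma 2.** *The set of routings is weakly compact. If $\pi_k\rightharpoonup\pi$, the first marginals of the $\pi_k$ are at most $dp$, and the endpoints of $I_k$ tend to those of $I$, then $\nu(\pi_k,I_k)\rightharpoonup\nu(\pi,I)$. In particular, the supremum defining $Q$ is attained.*

*Proof.* The bound on the marginal passes to weak limits. So does the non-crossing property, since crossing is an open condition and every point of $\operatorname{supp}\pi$ is a limit of points of $\operatorname{supp}\pi_k$.

If $f$ and $\varphi$ are continuous, the integral over $t$ in (2) is continuous in $(p,q,\tau,a,b)$, and the outputs converge. Replacing $f$ by $\tilde f$ changes every output by at most $\|f-\tilde f\|_{L^1}$ in total variation. The general case follows by density. ∎

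**Lemma 3.** *Under Condition 1, one has $T\ge S$ if and only if $F^1\le F^0$ on $\mathbb R$. Moreover, $S\le S_N\le(1+1/N)S$.*

*Proof.* The functions $A^k$ are nondecreasing and left-continuous. For $m\in(0,1]$, the inequalities $t<A^0(m)$ and $F^0(t)<m$ are equivalent.

Suppose that $F^1\le F^0$. If $m>0$ and $t<A^0(m)$, then $F^1(t)<m$, so $A^1(1-m)\le T-t$. Thus $A^0(m)+A^1(1-m)\le T$, and the case $m=0$ follows by left-continuity. Conversely, let $T\ge S$ and $F^0(t)<m\le1$. Then $A^1(1-m)<T-t$, so $F^1(t)\le m$. This gives $F^1\le F^0$.

Monotonicity gives $S\le S_N$. For the upper bound, put $a:=A^0(1)\le S$ and $m_i:=F^0(ia/N)$ for $i\ge1$. Then $A^0(m_i)\le ia/N$. We claim that
$$A^1(1-m_{i-1})\le S-(i-1)a/N.$$
This is clear if $i=1$ or $m_{i-1}=1$. Otherwise $A^0(m)>(i-1)a/N$ for $m>m_{i-1}$, and we let $m$ decrease to $m_{i-1}$. Therefore $S_N\le S+a/N$. ∎

## III. PROOF OF THEOREM 1

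Proposition 1 describes what one static control can do during one window. Proposition 2 joins the windows together. Both assume that $\omega$ is smooth, and we remove this assumption at the end of the section. We start with a rearrangement lemma.

**Lemma 4.** *Let $\sigma$ be a finite absolutely continuous measure on a connected open set $U$. Let $B_1,\dots,B_L$ be disjoint nonempty open subsets of $U$, and let $m_l\ge0$ satisfy $\sum m_l\le|\sigma|$. For each $\varepsilon>0$, there is a compactly supported diffeomorphism $\Psi$ of $U$ with $\sigma(\Psi^{-1}(B_l))\ge m_l-\varepsilon$ for all $l$.*

*Proof.* By Vitali's theorem, finitely many disjoint closed balls in $U$, each of mass less than $\varepsilon/2$, carry all the mass except $\varepsilon/2$. Form disjoint groups by adding balls to group $l$ until its mass is at least $m_l-\varepsilon$.

Since $d\ge2$, compactly supported diffeomorphisms of $U$ act transitively on tuples of distinct points [10]. Choose one that sends the centers of group $l$ into $B_l$, for every $l$. Precompose it with a diffeomorphism that shrinks each ball sufficiently towards its center. ∎

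Fix a nonempty window $I=(a,b)\subset[0,T]$ and a finite absolutely continuous measure $\sigma$ on $\omega$. Start $\sigma$ at time $a$, and inject the flux $f$ through $\partial\omega$ during $I$. Move all these particles along $v+u$, where $u$ is static, and stop each one when it reaches $\partial\omega$ from inside.

Let $E(u)$ be the distribution of the places and times of the stops before time $b$. Let $P(u)$ be the distribution at time $b$ of the particles of $\sigma$ that have not been stopped.

**Proposition 1.** *Let $\omega$ be smooth, and let $\pi$ be a routing with $\nu(\pi,I)\le g_T$. Let $\rho$ and $\rho'$ be positive measures on $\Gamma^+\times I$ and on $\omega$, with $|\rho|+|\rho'|=|\sigma|$. Then there are static controls $u_k$ such that*
$$E(u_k)\rightharpoonup\nu(\pi,I)+\rho,\qquad P(u_k)\rightharpoonup\rho'.$$

*Proof.* We first discretize the data and build a field along finitely many arcs. We then conjugate this field so that the mass follows the arcs, and finally glue it to $v$.

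**Step 1: discretization.** Remove from $\pi$ the triples for which $\int\mathbb 1_I(t)\mathbb 1_I(t+\tau)f(p,t)\,dt=0$. The output is unchanged. The first marginal of $\pi$ is now carried by $\Gamma^-$. Since $\nu(\pi,I)\le g_T$, the second marginal has no atoms and is carried by $\Gamma^+$.

Given $k$, cover $\Gamma^-$, up to measure $1/k$, by finitely many disjoint closed geodesic discs $D_j\subset\Gamma^-$ of diameter less than $1/k$. Make the following random choice independently for each $j$.

- With probability $\pi\{p\in D_j\}/|D_j|$, call $D_j$ a *transit disc*. Draw $(p_j,q_j,\tau_j)$ from the normalized restriction of $\pi$ to $\{p\in D_j\}$.
- Otherwise call $D_j$ a *storage disc*, and let $p_j$ be its center.

Set
$$\pi_k:=\sum_{D_j\text{ transit}}dp|_{D_j}\otimes\delta_{(q_j,\tau_j)}.$$
For continuous $\varphi$, the mean of $\int\varphi\,d\pi_k$ tends to $\int\varphi\,d\pi$. Its variance is at most $\|\varphi\|_\infty^2\sum|D_j|^2$, which tends to $0$. Almost surely, each $p_j$ is interior to $D_j$, the $q_j$ are distinct points of $\Gamma^+$, and the triples lie in $\operatorname{supp}\pi$.

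We can thus select realizations with these properties such that $\pi_k\rightharpoonup\pi$. Replacing $\tau_j$ by $\max(\tau_j,T/k)$, we may assume that $\tau_j>0$. By Lemma 2, $\nu(\pi_k,I)\rightharpoonup\nu(\pi,I)$. Moreover, the mass injected outside the discs tends to $0$.

By a diagonal argument, it suffices to fix $k$, ignore the mass injected outside the discs, and prove the statement with $\pi_k$ in place of $\pi$. In the same way, we may assume that $\rho$ and $\rho'$ have finite support, and we may move their atoms slightly. In particular, we take the exit points of the atoms of $\rho$ distinct from each other and from the $q_j$.

**Step 2: a model field.** Choose pairwise disjoint smooth embedded arcs, as follows.

| One arc for each | from | to | duration |
|---|---|---|---|
| transit disc $D_j$ | $p_j$ | $q_j$ | $\tau_j$ |
| storage disc $D_j$ | $p_j$ | a point of $\omega$ | $b-a$ |
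| atom $(q,t)$ of $\rho$ | a point of $\omega$ | $q$ | $t-a$ |
| atom $z$ of $\rho'$ | a point of $\omega$ | $z$ | $b-a$ |

The arcs lie in $\omega$, except for their endpoints on $\partial\omega$, where they are transversal.

Those of the first row exist by general position if $d\ge3$. If $d=2$ and there is a transit disc, then $\overline\omega$ is diffeomorphic to a closed disc, and we use chords. They are disjoint because $\pi$ is non-crossing. We move the atoms of $\rho'$ off these arcs. Each remaining arc has a free endpoint, so it can be taken short enough to avoid all the others.

Parametrize each arc with nonzero velocity and the stated duration. Extend these velocities to a smooth compactly supported field $W$ on $\mathbb R^d$. Index the atoms of $\rho$ and $\rho'$ by $l$. Let $m_l$ be their masses and $x_l$ the starting points of their arcs.

Consider the closed balls of radius $\varepsilon$ around the final points of the arcs in rows 1, 3 and 4. For small $\varepsilon$, they are disjoint and avoid the $D_j$ and the $x_l$. Those of rows 1 and 3 meet $\partial\omega$ only in $\Gamma^+$. Those of row 4 lie in $\omega$, and removing them from $\omega$ leaves a connected open set $U$.

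By continuous dependence and transversality, there are neighborhoods $V_j\subset\partial\omega$ of $p_j$ and disjoint open neighborhoods $B_l\subset U$ of $x_l$ with the following properties. The field $W$ points strictly inwards on $V_j$. A trajectory of $W$ starting in $V_j$ or $B_l$ behaves like the corresponding arc:

- In rows 1 and 3, it first leaves $\omega$ transversally, inside the final ball, after a time within $\varepsilon$ of the duration.
- In rows 2 and 4, it stays in $\omega$ during $(0,b-a]$. In row 4, it ends in the final ball.

**Step 3: conjugation.** Take a smooth compactly supported field that is tangent to $\partial\omega$, vanishes on the final balls, and contracts each $D_j$ to $p_j$. For a large time, its flow $\Psi_1$ maps each $D_j$ into $V_j$. It preserves $\omega$ and $U$.

Apply Lemma 4 to the image of $\sigma|_U$ under $\Psi_1$, with masses $m_l\sigma(U)/|\sigma|$, and call $\Psi_2$ the resulting diffeomorphism. If $\sigma=0$, take the identity. Then $\Psi:=\Psi_2\circ\Psi_1$ preserves $\omega$, fixes the final balls pointwise, and satisfies
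$$\Psi(D_j)\subset V_j,\qquad \sigma(\Psi^{-1}(B_l))\to m_l\quad\text{as }\varepsilon\to0.$$
The field $\widetilde W:=(D\Psi)^{-1}\,W\circ\Psi$ has the flow $\Psi^{-1}\circ\Phi^W_t\circ\Psi$. It therefore has the properties listed in Step 2, with $D_j$ in place of $V_j$ and $\Psi^{-1}(B_l)$ in place of $B_l$.

**Step 4: gluing.** Define the static control
$$u_\eta:=\chi_\eta\,(\widetilde W-v),\qquad \chi_\eta(x):=\min\{1,\operatorname{dist}(x,\omega^c)/\eta\}.$$
Fix a starting point in some $D_j$ or $\Psi^{-1}(B_l)$, and consider the piece of $\widetilde W$-trajectory described above. It can meet $\partial\omega$ only at its endpoints, where $v\cdot n$ and $\widetilde W\cdot n$ have the same strict sign.

Near such an endpoint, every convex combination of $v$ and $\widetilde W$ changes the distance to $\partial\omega$ in the same direction, at a rate bounded below. The layer $\{0<\chi_\eta<1\}$ is thus crossed there once, in time $O(\eta)$. In the rest of $\omega$, we have $v+u_\eta=\widetilde W$. By Gronwall's lemma, the trajectory of $v+u_\eta$ converges to that of $\widetilde W$ as $\eta\to0$. In rows 1 and 3, its exit point and exit time converge. In rows 2 and 4, it does not leave $\omega$ within time $b-a$ when $\eta$ is small.

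Let $\eta\to0$, using dominated convergence, and then let $\varepsilon\to0$. The mass injected through transit discs at times $t$ with $|t+\tau_j-b|\le\varepsilon$ tends to $0$. Hence $E(u_\eta)$ approaches $\nu(\pi_k,I)+\rho$, and $P(u_\eta)$ approaches $\rho'$. ∎

The next proposition allows mass inside $\omega$, and trajectories that return to $\omega$.

**Proposition 2.** *Let $\omega$ be smooth, let $t^k$ be finite $\mu^k$-a.e. for $k=0,1$, and let $F^1(0)=0$. Suppose that each window $I_i=(s_i,s_{i+1})$ has a routing whose output $\nu_i$ satisfies*
$$\nu_i\le g_T,\qquad F^1(s_{i+1})\le F^0(s_i)+|\nu_i|. \tag{5}$$
*Then System (1) is approximately controllable at time $T$ with these switching times.*

*Proof.* Discard the empty windows. Put
$$M_i:=F^0(s_i)-F^1(s_i),\qquad \rho_i:=g_T\mathbb 1_{I_i}-\nu_i.$$
For $i<N$, (5) gives $|\rho_i|\le M_i$. Let $\rho_i'$ be any measure on $\omega$ of mass $M_i-|\rho_i|$. For $i=N$, we have $|\nu_N|\le1-F^0(s_N)$ and $F^1(T)=1$, so the second inequality in (5) is an equality. With $\rho'_N:=\mu^1|_\omega$, we again get $|\rho_N|+|\rho'_N|=M_N$.

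Call *first exit* of a particle the place and time at which it first reaches $\partial\omega$ from inside. We construct, by induction on $i$, a sequence of controls on $[0,s_i]$ whose distributions of first exits converge to $g_T\mathbb 1_{\{t<s_i\}}$. The case $i=0$ holds because $F^1(0)=0$.

Suppose this is done for $i$. The first entrance of a particle does not depend on the control. At time $s_i$, the particles that have entered but have not yet had their first exit form absolutely continuous measures $\sigma_k$ on $\omega$, with $|\sigma_k|\to M_i$. Modify $(\rho_i,\rho_i')$ by $o(1)$ in total variation so that its total mass is $|\sigma_k|$. Proposition 1, applied to $\sigma_k$ with accuracy $1/k$, provides the static control on $I_i$.

After the last window, the distributions $E_k$ of first exits converge to $g_T$. By Lemma 1, $g_T$ is carried by the open set
$$O:=\{(q,t)\in\Gamma^+\times(0,T):\ \Phi^v_s(q)\notin\overline\omega\ \text{ for }0<s\le T-t\}.$$
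Hence $E_k(O^c)\to0$. A particle whose first exit is $(q,t)\in O$ is never controlled again, and ends at $\Phi^v_{T-t}(q)$. The final distribution of these particles therefore converges to $\mu^1|_{\overline\omega^c}$.

By the choice of $\rho_N'$, the final distribution of the stored particles that remain in $\omega$ converges to $\mu^1|_\omega$. The two limits have total mass $1$, so $\mu_k(T)\rightharpoonup\mu^1$. ∎

*Proof of Theorem 1.* Let $T>S_N$. Choose masses $m_i$ and $\eta>0$ such that $A^0(m_i)+A^1(1-m_{i-1})+\eta<T$ for $1\le i\le N$. Set $s_i:=A^0(m_i)+\eta$. Then
$$\mu^0\{t^0<s_i\}\ge m_i,\qquad \mu^1\{t^1<T-s_i\}\ge1-m_{i-1}.$$
The first sets increase with $i$ and the second ones decrease. We can therefore write $\mu^k=\sum_{i=1}^N\mu^k_i$, with $|\mu_i^k|=m_i-m_{i-1}$, in such a way that
$$t^0<s_i\quad\mu^0_i\text{-a.e.},\qquad T-t^1>s_i\quad\mu^1_i\text{-a.e.} \tag{6}$$

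Exhaust $\omega$ by an increasing sequence of smooth connected open sets $\omega_n$. The times $t^0,t^1$ relative to $\omega_n$ decrease pointwise to those relative to $\omega$. Restrict each $\mu_i^k$ to the set where its inequality in (6) holds for $\omega_n$. For each $i$, scale down the heavier of the two restrictions to make their masses equal. Summing and normalizing gives probability measures $\tilde\mu^0,\tilde\mu^1$, which tend to $\mu^0,\mu^1$ in total variation as $n\to\infty$.

For these measures and the set $\omega_n$, (6) gives $F^1(s_1)=0$. For $1\le i\le N$, it shows that the total mass of the first $i$ pieces is at least $F^1(s_{i+1})$ and at most $F^0(s_i)$. Proposition 2 thus applies with zero routings. It steers $\tilde\mu^0$ arbitrarily close to $\tilde\mu^1$, by controls vanishing outside $\omega_n$.

Apply these controls to $\mu^0$. Flows preserve the total variation distance, and all the measures stay in a ball independent of $n$. Letting $n\to\infty$ gives approximate controllability at time $T$. The bound on $S_N$ is Lemma 3. ∎

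## IV. PROOF OF THEOREM 2

Suppose first that (3) holds. We have $F^0(0)=0$ and $Q(0,s_1)\le F^1(s_1)-F^1(0)$, so the inequality for $i=0$ forces $F^1(0)=0$. The throughputs are attained by Lemma 2, and Proposition 2 gives approximate controllability.

Conversely, take controls with $N$ switches such that $\mu_k(T)\rightharpoonup\mu^1$. We may assume that their switching times converge to times $s_i$.

**Step 1: the exits converge to $g_T$.** Apply Lemma 1(i) to the field of each window. Almost every particle meets $\partial\omega$ only in $\Gamma^\pm$, and it does so neither at a switching time nor at time $T$. By Condition 2, it enters at most once, at time $t^0$, and leaves at most once. Let $E_k$ be the distribution of the exits.

The set $\Omega:=\{y\notin\overline\omega:t^1(y)<\infty\}$ is open and has full $\mu^1$-measure. A particle that has left ends at some $y\in\Omega$, and its exit is $e(y)$.

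Conversely, almost every particle ending in $\Omega$ has left. Indeed, for almost every $y\in\Omega$, the forward $v$-orbit of $y$ avoids $\omega$, by Lemma 1 and Condition 2. By Condition 1, such a point cannot be the position of a particle that has not yet entered.

Thus $E_k$ is the image of $\mu_k(T)|_\Omega$ under $e$. Since $e$ is continuous $\mu^1$-a.e., we get $E_k\rightharpoonup g_T$.

**Step 2: a static field defines a routing.** Let $I_k=(a_k,b_k)$ be the $i$-th window of the $k$-th control, and let $w$ be the velocity field during it. For $p\in\Gamma^-$, let $\tau(p)$ and $q(p)$ be the time and the point of the first return of its $w$-trajectory to $\partial\omega$. Let $\pi_k$ be the image, under $p\mapsto(p,q(p),\tau(p))$, of $dp$ restricted to $\{\tau(p)\le T,\ q(p)\in\Gamma^+\}$.

The trajectories from $p$ to $q(p)$ lie in $\omega$ apart from their endpoints. They are pairwise disjoint, since $w$ is autonomous. If $d=2$, the Jordan curve theorem shows that no two of the pairs $(p,q(p))$ cross, and this passes to the closure. So $\pi_k$ is a routing.

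**Step 3: mass balance.** The output $\nu_k:=\nu(\pi_k,I_k)$ is exactly the distribution of the exits of the particles that both enter and leave during $I_k$. Any other particle leaving before $b_k$ has entered before $a_k$. Hence
$$\nu_k\le E_k,\qquad E_k\{t<b_k\}\le F^0(a_k)+|\nu_k|.$$
By Lemma 2, a subsequence of $\nu_k$ converges to the output $\nu$ of a routing during $(s_i,s_{i+1})$. By Step 1, $\nu\le g_T$. The functions $F^0$ and $F^1$ are continuous, so $F^1(s_{i+1})\le F^0(s_i)+|\nu|$. This proves (3).

Finally, no particle leaves before it enters, so Step 1 also gives $F^1\le F^0$. Lemma 3 yields $T\ge S$. ∎

## V. PROOF OF THEOREM 3

Each part follows from Theorem 2 and an estimate of the throughput.

*Proof of (a).* We show that $Q$ vanishes identically for a generic target. The reason is that outputs inherit a modulus of continuity from $f$.

For a nonnegative $\phi\in L^1(\mathbb R)$ and $h>0$,
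$$\int_s^{s+h}\phi=\int_s^\infty\big(\phi(t)-\phi(t+h)\big)\,dt\le\|\phi(\cdot+h)-\phi\|_1.$$
Restricting $\phi$ to an interval therefore multiplies $\|\phi(\cdot+h)-\phi\|_1$ by at most $3$. By (2), the time marginal $H$ of any output satisfies
$$\|H(\cdot+h)-H\|_1\le\varpi(h):=3\,\|f(\cdot,\cdot+h)-f\|_1\qquad\text{for all }h>0. \tag{7}$$
The function $\varpi$ does not depend on the target, and $\varpi(h)\to0$ as $h\to0$.

Let $L:=\sup_Kt^1$. Let $\mathcal H_k$ be the set of nonnegative functions supported in $[-L,0]$ that satisfy (7) and have integral in $[1/k,1]$. It is compact in $L^1$ by the Kolmogorov–Riesz theorem. Let $\mathcal Z_k$ be the set of targets whose total exit flux $\bar g$ dominates an element of $\mathcal H_k$. It is closed, because $\mu^1\mapsto\bar g$ is continuous in $L^1$.

We check that $\mathcal Z_k$ has empty interior. Given $n\ge2$ and $\ell>0$, split $\mathbb R$ into the sets
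$$P_j:=[j\ell,(j+1)\ell)+n\ell\,\mathbb Z,\qquad 0\le j<n.$$
For any target, one of the sets $\{-t^1\in P_j\}$ has mass at most $1/n$. Remove this mass and normalize, which moves the target by at most $2/n$ in $L^1$. If $H\ge0$ satisfies (7) and is dominated by the new total flux, then $H$ vanishes on $P_j$. Consequently
$$\int H=\sum_{r=1}^{n-1}\int_{P_j}\big(H(t+r\ell)-H(t)\big)\,dt\le\sum_{r=1}^{n-1}\varpi(r\ell).$$
This is less than $1/k$ for small $\ell$, so the new target is not in $\mathcal Z_k$.

By Baire's theorem, the complement of $\bigcup_k\mathcal Z_k$ is a dense $G_\delta$. For a target in this set, $Q=0$ for all $T$ and all windows. Indeed, the time marginal of a nonzero output $\nu\le g_T$, translated by $-T$, would belong to some $\mathcal H_k$ and be dominated by $\bar g$. Condition (3) then becomes
$$F^1(s_{i+1})\le F^0(s_i),\qquad i=0,\dots,N. \tag{8}$$

For $N=0$ this reads $1\le0$, so $T_0=\infty$. For $N\ge1$, set $m_i:=F^0(s_i)$. Then $m_0=0$, $m_N=1$ and $A^0(m_i)\le s_i$. The inequality $F^1(s_i)\le m_{i-1}$ gives $A^1(1-m_{i-1})\le T-s_i$. Thus (8) implies $T\ge S_N$, and Theorem 1 gives $T_N=S_N$. ∎

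*Proof of (b).* We first bound the throughput of a window $I=(a,b)$ from below. Set
$$f^+(p):=\operatorname*{ess\,sup}_If(p,\cdot),\qquad g^-(q):=\operatorname*{ess\,inf}_Ig_T(q,\cdot),\qquad\lambda:=\min\Big\{\int f^+,\int g^-\Big\}.$$
Let $o_f$ and $o_g$ be the integrals over $\partial\omega$ of $\operatorname{osc}_If$ and $\operatorname{osc}_Ig_T$, and assume that they are finite. Scale $f^+$ and $g^-$ down to mass $\lambda$, and let $\kappa$ be a coupling of the resulting measures.

If $d=2$, identify $\partial\omega$ with the unit circle and take $\kappa$ optimal for the cost $|p-q|$. Any two points of its support then satisfy
$$|p-q|+|p'-q'|\le|p-q'|+|p'-q|.$$
Crossing chords violate this inequality, so $\kappa$ is non-crossing.

The measure $\pi:=(\kappa/f^+(p))\otimes\delta_0$ is thus a routing. Since $f\le f^+$ on $I$, its output is at most $g^-\le g_T$. The mass of this output is at least $|I|(\lambda-o_f)$. Moreover,
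$$|I|\int f^+\ge F^0(b)-F^0(a),\qquad |I|\int g^-\ge F^1(b)-F^1(a)-|I|\,o_g.$$
It follows that
$$Q(a,b)\ge\min\{F^0(b)-F^0(a),\,F^1(b)-F^1(a)\}-|I|(o_f+o_g).$$
With $M:=F^0-F^1$, the inequality (3) therefore holds on $I$ as soon as
$$\min\{M(a),M(b)\}\ge|I|(o_f+o_g). \tag{9}$$

Now let $T=S+\delta$ with $\delta>0$ small. By Lemma 3, applied at time $S$, we have $F^1(t+\delta)\le F^0(t)$ for all $t$. Let $[\alpha,\beta]\subset[0,T]$ be the interval of exit times, on which the total exit flux is at least $c>0$. Then $F^1(\alpha)=0$, $F^0(\beta-\delta)=1$, and
$$M(t)\ge F^1(t+\delta)-F^1(t)\ge c\delta\qquad\text{for }t\in[\alpha,\beta-\delta].$$

As switching times, take the $n+1$ points of the uniform subdivision of $[\alpha,\beta-\delta]$, together with the points of $Z\cup(T+Z)$ in this interval. The first and last windows satisfy (8), hence (3). On the other windows, (4) bounds the right-hand side of (9) by $C_1n^{-1-\theta}$, where $C_1$ is independent of $n$ and $\delta$.

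For large $n$, the choice $\delta=C_1n^{-1-\theta}/c$ thus gives approximate controllability with at most $n+1+2\,\mathrm{card}\,Z$ switches. This proves the upper bound for large $N$. Theorem 1 covers the remaining values, and Theorem 2 gives $T_N\ge S$. ∎

*Proof of (c).* We use the following *corridor*. Let $\Sigma:=[0,1]^{d-1}$ and $v:=(1,0,\dots,0)$. Let $\omega$ be a smooth bounded convex set with $\omega\cap(\mathbb R\times\Sigma)=(2,3)\times\Sigma$.

Choose $h:[0,1]\to[-1,1]$ and $c_1,c_2>0$ such that $c_1|J|^\theta\le\operatorname{osc}_Jh\le c_2|J|^\theta$ for all intervals $J\subset[0,1]$. For $\theta=1$, take $h(t)=t$. For $\theta<1$, a multiple of a Weierstrass function has this property [11, Example 11.3].

Let $\mu^0$ be uniform on $[0,1]\times\Sigma$, and let $\mu^1$ have the density
$$1+(2x_2-1)\,h(5-x_1)\qquad\text{on }[4,5]\times\Sigma.$$
The assumptions of (b) hold, and $S=3$. Suppose that (3) holds at $T=3+\delta$, with $0\le\delta\le1/2$. Then $f=1$ on the entrance face for $t\in[1,2]$. On the exit face,
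$$g_T(q,t)=1+(2q_2-1)\,\tilde h(t)\quad\text{for }t\in[1+\delta,2+\delta],\qquad\text{where }\tilde h(t):=h(t-1-\delta).$$
In particular, $F^1(t)=F^0(t-\delta)$ and $F^0-F^1\le\delta$. By (3), an optimal output $\nu$ of any window $I=(a,b)$ satisfies
$$|g_T\mathbb 1_I-\nu|\le\delta. \tag{10}$$

Some window meets $(3/2,2)$ in an interval $(a',b')$ of length at least $1/(2N+2)$. On this interval, $\nu=\nu_t(dq)\,dt$. Here $\nu_t$ is the second marginal of the restriction of $\pi$ to the triples with $p$ in the entrance face and $\tau<t-\max(a,1)$. Thus $\nu_t$ is nondecreasing in $t$, and $\nu_t\le g_T(\cdot,s)$ for almost every $s\in(t,b')$.

Use this with one time $s$ on $\{q_2>1/2\}$ and another time $s'$ on $\{q_2<1/2\}$. We get $|\nu_t|\le1+\frac14(\tilde h(s)-\tilde h(s'))$, and hence
$$1-|\nu_t|\ge\tfrac14\operatorname{osc}_{(t,b')}\tilde h\ge\tfrac{c_1}4(b'-t)^\theta.$$
Integrating over $(a',b')$ and using (10), we obtain $\delta\ge\frac{c_1}{8}(2N+2)^{-1-\theta}$. This proves the first claim.

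For the second claim, let $\mu^0$ be uniform on $[1-\varepsilon,2-\varepsilon]\times\Sigma$, and let $K:=[3+\varepsilon,4+\varepsilon]\times\Sigma$. Choose a target as in (a), within $\varepsilon$ in $L^1$ of the uniform density on $K$. For $m\in(0,1]$, we have $A^0(m)=m+\varepsilon$ and $m\le A^1(m)\le m+2\varepsilon$. Hence $S\le1+3\varepsilon$.

Every subdivision has a step $m_i-m_{i-1}\ge1/N$, so $T_N=S_N\ge1+1/N$. Letting $\varepsilon\to0$ and using Theorem 1 completes the proof. ∎

## VI. EXAMPLES OF MINIMAL TIME PROBLEMS

Both examples take place in the corridor of Section V. They show that the power of a static control depends on the dimension.

**Example 1 (rarefaction).** Let $\mu^0$ and $\mu^1$ be uniform on $[0,1]\times\Sigma$ and $[4,6]\times\Sigma$. For $d=1$, this is the example of [1, Section V], where a moving control acting on $n$ slices achieves the time $4+1/n$.

For $m>0$, we have $A^0(m)=1+m$ and $A^1(m)=1+2m$, so $S=4$. A subdivision has value at most $4+\delta$, with $\delta\ge0$, exactly when $m_i\le2m_{i-1}+\delta$ for all $i$. Therefore
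$$S_N=4+\frac1{2^N-1}.$$

For $d\ge2$, **no switch is needed**. Take $T=4$, and route each point of the entrance face to the opposite point, with delay distribution $\frac12(\delta_0+\delta_1)$. The output has density $1/2$ for $t\in[1,3]$, so it equals $g_T$. Hence $T_N=4$ for all $N\ge0$.

Here the endpoint $T=S$ is attained, although the statement of [3, Theorem 1.4(ii)] excludes it. This can also be seen directly: a crowd close to $\mu^1$ at time $4+\delta$ was, at time $4$, close to $\mu^1$ translated by $-\delta v$.

For $d=1$, with $\omega=(2,3)$, we have instead
$$T_0=\infty,\qquad T_N=4+\frac1{2^N-1}\quad(N\ge1).$$
Indeed, all the particles that enter and leave during one window have the same delay. They end on an interval where the density is $1$. Since the target density is $1/2$, their mass tends to $0$ along any approximating sequence. The mass balance of Section IV then gives (8), and the lower bounds follow as in Section V.

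For the upper bound, use the model field equal to $2|x-5/2|$ on $\omega$ and to $1$ elsewhere. It retains all incoming mass in $(2,5/2)$. Its exit time is a decreasing bijection from $(5/2,3)$ onto $(0,\infty)$.

Given $\sigma$ and a finitely supported $\rho$ with $|\rho|\le|\sigma|$, choose an increasing compactly supported diffeomorphism of $\omega$ as follows. Up to a small mass, it places the prescribed masses near the points with the prescribed exit times, and the rest in $(2,5/2)$. Conjugating the model field by it proves the assertion of Proposition 1 on $E(u_k)$ for $\pi=0$. The assertion on $P(u_k)$ is not needed, since $\mu^1(\omega)=0$. The rest of Section III then applies with $\omega_n=\omega$.

**Example 2 (exchange of lanes).** Let $\mu^0$ have density $1$ on the part of $[0,1]\times\Sigma$ where $x_2<1/2$, and density $2$ on the part of $[0,1/2]\times\Sigma$ where $x_2>1/2$. Let $\mu^1$ be its image under $x_1\mapsto x_1+4$, $x_2\mapsto1-x_2$.

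For $d\ge3$, take the routing that reflects the second coordinate and has zero delay. Its output is $g_T$ for $T=3$, so a static control suffices.

For $d=2$, suppose that $Q(0,T)=1$ for some $T$. On their faces, both fluxes have time integral $1$ at almost every point. An optimal routing, restricted to the entrance face, must therefore couple the uniform measures on the two faces. Being non-crossing, this coupling is monotone, so $q_2=p_2$.

The output then has density at most $1$ where $q_2<1/2$. But $g_T=2$ there on a set of positive measure, so the output cannot equal $g_T$. In the plane, a switch is thus necessary, however long one waits.

## VII. CONCLUSION

In dimension at least two, one change of a localized control gives approximate controllability under the geometric condition of [1]. With $N$ changes, any time above $(1+1/N)S$ is enough. Under Condition 2, the reachable targets are characterized by (3), and the worst-case loss of time ranges from order $N^{-1}$ for rough fluxes to order $N^{-2}$ for nondegenerate Lipschitz fluxes.

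We impose no bound on the size or on the Lipschitz constant of the static fields, and it remains to determine how these must grow with the accuracy. An exact criterion is also missing when trajectories return to $\omega$, or when a planar control set has holes.

## REFERENCES

[1] M. Duprez, M. Morancey, F. Rossi. Controllability and optimal control of the transport equation with a localized vector field. arXiv:1702.07272, 2017.

[2] M. Duprez, M. Morancey, F. Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. *SIAM J. Control Optim.* 57, 2019. arXiv:1710.09287.

[3] M. Duprez, M. Morancey, F. Rossi. Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field. *J. Differential Equations* 269, 2020. Statements are cited from arXiv:1810.06001.

[4] N. De Nitti, X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503.

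[5] A. Álvarez-López, A. Hadj Slimane, E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. arXiv:2401.09902.

[6] D. Ruiz-Balet, E. Zuazua. Control of neural transport for normalizing flows. arXiv:2307.07817.

[7] B. Geshkovski, D. Ruiz-Balet. Constructive conditional normalizing flows. arXiv:2602.08606.

[8] P. V. Danckwerts. Continuous flow systems: distribution of residence times. *Chem. Eng. Sci.* 2:1–13, 1953.

[9] C. Villani. *Topics in Optimal Transportation.* American Mathematical Society, 2003.

[10] P. W. Michor, C. Vizman. $n$-transitivity of certain diffeomorphism groups. *Acta Math. Univ. Comenianae* 63:221–225, 1994.

[11] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications.* 2nd edition, Wiley, 2003.
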